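\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}

\DeclareMathOperator{\Refx}{Ref}
\DeclareMathOperator{\CRefx}{CR}
\DeclareMathOperator{\IRNI}{IRNI}
\DeclareMathOperator{\MLP}{MLP}

\title{A short proof of universality for\\ individualization-refinement node initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Individualization-refinement node initialization (IRNI) is a framework for adding random features to the input of a graph neural network. Franks, Anders, Kloft, and Schweitzer showed that it makes message passing universal whenever the refinement is no stronger than color refinement. Their proof rests on a neural simulation of the Weisfeiler-Leman algorithm and on a translation of counting logic into networks. We give a proof of about half a page that uses neither. Its idea is to take a network that gives the nodes of all possible inputs as many different values as possible. The only fact needed about neural networks is a one-line interpolation formula. The resulting network computes the target function exactly, for every outcome of the random choices.
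\end{abstract}

\section{Introduction}

Message passing neural networks (MPNNs) are a standard tool for learning on graphs. They cannot, however, separate two graphs that color refinement fails to separate \citep{xu,morris}. A popular remedy is to append random features to the nodes \citep{murphy,dasoulas,sato,abboud}. \citet{franks} unified such methods in their IRNI framework, which marks the nodes that a graph isomorphism solver would individualize along a random branch of its search tree. Their main theorem (Theorem~4 there) states that MPNNs with IRNI approximate every invariant function on graphs of a given order.

The proof of that theorem is brief because it delegates the work. It first invokes the simulation of color refinement by \citet{morris}, to give all nodes distinct values. It then invokes two lemmas of \citet{abboud}, whose method is to describe graphs with distinct node values by sentences of two-variable counting logic. These sentences become networks through a theorem of \citet{barcelo}, and a further reduction leads from Boolean to real-valued functions.

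\paragraph{Our contributions.}
We replace this chain by one extremal choice.
\begin{itemize}
\item We prove the theorem from the definitions, for all refinements and cell selectors that it covers. The entire argument consists of Lemma~\ref{lem:lookup} and the proof of Theorem~\ref{thm:main}. It relies on no cited result.
\item The argument gives slightly more at no cost. The error and the failure probability are both zero, and the network pools over the graph only once, at the end.
\end{itemize}

\paragraph{Why an extremal choice.}
The result of color refinement has a description that involves no algorithm: it is a coarsest equitable coloring. Therefore \emph{any} equitable coloring that respects the input is fine enough for our purpose, and we never have to match a network against the rounds of the algorithm. A network with the largest possible number of node values is equitable, since otherwise further message passing would produce more values. If we count values over all inputs together, equitability also holds across graphs, and this yields the isomorphisms we need.

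\section{Related Work}

That MPNNs can simulate color refinement was shown by \citet{xu} and \citet{morris}; see \citet{grohe} for an exposition. \citet{bravo} give a particularly simple proof with one-dimensional features. These proofs follow the algorithm round by round. \citet{chen} show that on a finite domain, separating non-isomorphic graphs suffices for universality once feed-forward layers are added. That color refinement identifies every graph on which it becomes discrete is classical; see \citet{immerman}.

Universality with features that already distinguish all nodes is treated by \citet{dasoulas} and \citet{abboud}, and for measurable functions of real features by \citet{gonon}. Closest to the setting of \citet{franks} is the work of \citet{pellizzoni} on the expressivity and sample complexity of individualization schemes. It includes schemes under which nodes become distinct only after refinement. Expressivity without a bound on the graph order is a different question, studied by \citet{soeteman} and \citet{nerem}.

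Several of our ingredients come from this literature. Representing colors by linearly independent vectors, so that sums count them, goes back to \citet{morris} and \citet{xu}. Passing to a disjoint union is standard and is done, for example, by \citet{bravo}. Interpolation on a finite set is folklore; it is used by \citet{grohe}, and \citet{wlvc} decode color histograms with a ReLU readout. Our extremal choice is related to the usual termination argument for color refinement, and to the idea of \citet{hennessy} that indistinguishability by a rich enough class of tests is a bisimulation. What we offer is the arrangement of these ideas into a direct proof.

\section{Background}

\subsection{Graphs and Colorings}

Graphs are finite and undirected, and $N(v)$ is the set of neighbors of a node $v$. We regard every map defined on the nodes as a \emph{coloring}. Its values are \emph{colors} and its nonempty fibers are \emph{cells}. A coloring $h$ is \emph{finer} than $g$ if $h(u)=h(v)$ implies $g(u)=g(v)$. It is \emph{discrete} if it is injective.

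Let $\mathcal G_n$ be the set of graphs on $\{1,\dots,n\}$. Nodes may carry features from a fixed finite set of real vectors; plain graphs carry the constant feature $1$. Thus $\mathcal G_n$ is finite.\footnote{Finiteness is also implicit in the original theorem, which places no regularity condition on $f$. With arbitrary real features the statement would fail for $n=1$, since continuous functions cannot uniformly approximate the indicator function of $\mathbb Q$.} Isomorphisms must preserve features, and a function on graphs is \emph{invariant} if it agrees on isomorphic graphs. As in \citet{franks}, each graph $G$ has an initial coloring $\pi$ that encodes its features. We use only that nodes of $G$ with equal features have equal colors under $\pi$.

\subsection{Color Refinement}\label{sec:cr}

A coloring is \emph{equitable} if any two nodes of the same color have equally many neighbors of each color. Given a sequence $\nu$ of nodes, consider the equitable colorings of $G$ that are finer than $\pi$ and in which each node of $\nu$ is a singleton cell. Following \citet{franks}, color refinement $\CRefx(G,\pi,\nu)$ is defined to be the coarsest of these. In other words, all of them are finer than $\CRefx(G,\pi,\nu)$.

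\subsection{Message Passing Neural Networks}

A multilayer perceptron (MLP) is a composition of affine maps and coordinatewise applications of $\sigma(t)=\max(t,0)$. A \emph{layer} turns a vector-valued coloring $h$ into the coloring
\begin{equation}\label{eq:layer}
v\longmapsto \MLP\Bigl(h(v),\sum_{u\in N(v)}h(u)\Bigr).
\end{equation}
A \emph{stack} is a finite, possibly empty, sequence of layers, applied to the node features. An MPNN consists of a stack, with output $h$, and a \emph{readout} $\MLP\bigl(\sum_v h(v)\bigr)$. Each layer and the readout have their own MLP. This is a special case of the model with general aggregation and combination functions, so its universality implies that of the general model.

\begin{lemma}[folklore]\label{lem:lookup}
Every map $\varphi\colon S\to\mathbb R^b$ on a finite set $S\subseteq\mathbb R^a$ is the restriction of an MLP.
\end{lemma}
\begin{proof}
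Choose $r>0$ such that distinct points of $S$ have $\ell_1$-distance at least $r$. The map
\[
y\longmapsto\sum_{s\in S}\varphi(s)\,\sigma\bigl(1-\|y-s\|_1/r\bigr)
\]
agrees with $\varphi$ on $S$. It is an MLP because $|t|=\sigma(t)+\sigma(-t)$.
\end{proof}

\section{Universality by Individualization Refinement}

We begin by recalling IRNI from \citet{franks}. We then prove the universality theorem and close with some variants that follow from the same proof.

\subsection{Individualization Refinement Node Initialization}

A \emph{refinement} $\Refx$ assigns to $(G,\pi,\nu)$, in an isomorphism-invariant way, a coloring in which each node of $\nu$ is a singleton cell. A \emph{random IR walk} starts with the empty sequence $\nu$. While $\Refx(G,\pi,\nu)$ is not discrete, a \emph{cell selector} picks one of its non-singleton cells, and a uniformly random node of that cell is appended to $\nu$. No node is picked twice, and a coloring with $n-1$ singleton cells is discrete. Hence the walk ends in a sequence
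\begin{equation}\label{eq:leaf}
\nu=(w_1,\dots,w_k)\quad\text{with } k\le n-1 \text{ and } \Refx(G,\pi,\nu)\text{ discrete}.
\end{equation}

The augmentation $d$-$\IRNI(\Refx)$ truncates this sequence to length $d$, or fills it up with further nodes if $k<d$. It then appends $d$ coordinates to the node features, the $j$-th being $1$ at $w_j$ and $0$ elsewhere. We call the result an \emph{augmented graph}. \citet{franks} fill up in the order of the final colors. We allow any rule, with or without repetitions.

An MPNN with IRNI \emph{$(\delta,\epsilon)$-approximates} $f$ if, for each $G$, its output on the augmented graph lies within $\epsilon$ of $f(G)$ with probability at least $1-\delta$.

\subsection{The Universality Theorem}

\begin{theorem}\label{thm:main}
Let $\Refx$ be a refinement such that $\CRefx(G,\pi,\nu)$ is always finer than $\Refx(G,\pi,\nu)$, and fix any cell selector. For every $n\ge1$ and every invariant $f\colon\mathcal G_n\to\mathbb R$, some MPNN with $(n-1)$-$\IRNI(\Refx)$ outputs $f(G)$ for every $G\in\mathcal G_n$ and every outcome of the walk. In particular, it $(\delta,\epsilon)$-approximates $f$ for all $\delta,\epsilon>0$.
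\end{theorem}

\begin{proof}
Only finitely many augmented graphs arise from $\mathcal G_n$. Let $U$ be their disjoint union, and let $x$ be its coloring by the augmented features. Running a stack on $U$ is the same as running it on each augmented graph.

Among all stacks whose output on $U$ is finer than $x$, choose one whose output $h$ has \emph{the most colors}. This is possible because the empty stack qualifies and $U$ is finite. By Lemma~\ref{lem:lookup}, an extra layer can rename the colors, so we may assume that they are distinct standard unit vectors. A sum of colors then records how often each color occurs in it.

\smallskip
\emph{Step 1: $h$ is equitable on $U$.}
One more layer can output $\bigl(h(v),\sum_{u\in N(v)}h(u)\bigr)$. This coloring is finer than $h$, so by maximality it has the same cells as $h$. Thus nodes of the same color have equally many neighbors of each color.

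\smallskip
\emph{Step 2: $h$ is discrete on each augmented graph $H$.}
Let $H$ arise from $(G,\pi)$ and the walk $\nu$. By~\eqref{eq:leaf} the walk is not truncated, so each node of $\nu$ is marked by a coordinate of its own. Since $h$ is finer than $x$, its restriction to $H$ is therefore an equitable coloring, finer than $\pi$, in which each node of $\nu$ is a singleton cell. So it is finer than $\CRefx(G,\pi,\nu)$, and hence finer than the discrete coloring $\Refx(G,\pi,\nu)$.

\smallskip
\emph{Step 3: the sum $p(H)=\sum_{v\in V(H)}h(v)$ determines $H$ up to isomorphism.}
If $p(H)=p(H')$, there is a color-preserving bijection $v\mapsto v'$ from $H$ to $H'$. It preserves features because $h$ is finer than $x$. It is an isomorphism because, for all nodes $u,v$ of $H$,
\[
v\in N(u)\iff h(v)\in h(N(u))\iff h(v')\in h(N(u'))\iff v'\in N(u').
\]
Here the outer equivalences hold by Step~2 and the middle one by Step~1.

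\smallskip
Deleting the appended coordinates from $H$ recovers the graph $G$ it arose from. As $f$ is invariant, Step~3 shows that $p(H)\mapsto f(G)$ is a well-defined map on a finite set. Lemma~\ref{lem:lookup} provides an MLP for this map, which we take as the readout.
\end{proof}

\subsection{Variants}

Nothing in this subsection is needed for Theorem~\ref{thm:main}.

\paragraph{Fewer individualizations.}
The walk entered the proof only through Step~2. We therefore also obtain the following statement.

\begin{corollary}\label{cor:discrete}
Let $\mathcal H$ be a finite set of graphs with node features. Suppose that on each of them, color refinement started from the features is discrete. Then every invariant function $\mathcal H\to\mathbb R$ is computed exactly by an MPNN.
\end{corollary}
\begin{proof}
Repeat the proof with $U$ the disjoint union of $\mathcal H$. In Step~2, the restriction of $h$ to a member of $\mathcal H$ is equitable and finer than the features, so it is discrete by assumption.
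\end{proof}

\citet[Theorems~5 and~6]{franks} also treat $3$-connected planar graphs and almost all graphs. In both cases they argue that a few individualizations make color refinement discrete, and then reuse the proof of their main theorem. Corollary~\ref{cor:discrete} can replace this last step. We do not revisit the combinatorial part.

\paragraph{Filling up without repetitions.}
If $w_1,\dots,w_{n-1}$ are required to be distinct, then $x$ is already discrete on each augmented graph. Step~2 is then immediate, and the theorem holds for every refinement. This is the familiar case of unique identifiers. In general, nodes can share their features: on the path $a,b,c$, filling up the walk $(a)$ to $(a,a)$ leaves both $b$ and $c$ unmarked. Like the original proof, ours uses only the nodes of the walk and so covers both cases.

\paragraph{Graph isomorphism networks.}
The layers can be taken to be the GIN layers of \citet{xu}, which apply an MLP to $(1+\eta)h(v)+\sum_{u\in N(v)}h(u)$ for a scalar parameter $\eta$. Two different pairs $\bigl(h(v),\sum_{u\in N(v)}h(u)\bigr)$ give the same such value for at most one $\eta$. Hence for some $\eta$ the value determines the pair throughout $U$. By Lemma~\ref{lem:lookup}, each layer~\eqref{eq:layer} of our stack can thus be replaced by a GIN layer with the same output on $U$.

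\section{Discussion}

The original proof solves two problems with two separate tools. The simulation theorem makes the nodes of one graph distinct, and counting logic tells different graphs apart. In our proof both follow from Step~1. Equitability within a graph gives Step~2, and equitability between two graphs gives Step~3.

The shortest alternative we can assemble from the literature also avoids logic. It combines a simulation theorem, such as that of \citet{xu} or \citet{bravo}, with the identification of graphs whose color refinement is discrete, and then with the passage from separation to approximation of \citet{chen}. Written out, that route must define the colors of each round, construct an injective update, and prove by induction that the network tracks those colors. It still needs counterparts of Step~2, Step~3, and Lemma~\ref{lem:lookup} afterwards. Here the whole simulation is replaced by the choice of $h$ and the three sentences of Step~1.

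Like the original theorem, Theorem~\ref{thm:main} asserts existence only. Our network depends on $n$ and can be very large, and the proof says nothing about training. The simulation theorems give additional information on depth and feature dimension, which universality does not require.

\section{Conclusion}

The universality of IRNI follows from the definition of color refinement and from interpolation on finite sets. A network with the most node values is equitable on the union of all inputs, and for that reason its pooled output identifies each of them. The same reasoning applies to any augmentation that has finitely many outcomes and makes color refinement discrete.

\begin{thebibliography}{99}

\bibitem[Abboud et~al.(2021)]{abboud}
R.~Abboud, \.I.~\.I.~Ceylan, M.~Grohe, and T.~Lukasiewicz.
The surprising power of graph neural networks with random node initialization.
In \emph{IJCAI}, pages 2112--2118, 2021. arXiv:2010.01179.

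\bibitem[Barcel\'o et~al.(2020)]{barcelo}
P.~Barcel\'o, E.~V.~Kostylev, M.~Monet, J.~P\'erez, J.~Reutter, and J.~P.~Silva.
The logical expressiveness of graph neural networks.
In \emph{ICLR}, 2020.

\bibitem[Bravo et~al.(2024)]{bravo}
C.~Bravo, A.~Kozachinskiy, and C.~Rojas.
On dimensionality of feature vectors in MPNNs.
In \emph{ICML}, 2024. arXiv:2402.03966.

\bibitem[Chen et~al.(2019)]{chen}
Z.~Chen, S.~Villar, L.~Chen, and J.~Bruna.
On the equivalence between graph isomorphism testing and function approximation with GNNs.
In \emph{NeurIPS}, 2019. arXiv:1905.12560.

\bibitem[Dasoulas et~al.(2020)]{dasoulas}
G.~Dasoulas, L.~Dos~Santos, K.~Scaman, and A.~Virmaux.
Coloring graph neural networks for node disambiguation.
In \emph{IJCAI}, 2020. arXiv:1912.06058.

\bibitem[Franks et~al.(2021)]{franks}
B.~J.~Franks, M.~Anders, M.~Kloft, and P.~Schweitzer.
A systematic approach to random data augmentation on graph neural networks.
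arXiv:2112.04314, 2021. Theorem numbers refer to this version.
Journal version: A systematic approach to universal random features in graph neural networks, \emph{TMLR}, 2023.

\bibitem[Gonon et~al.(2026)]{gonon}
L.~Gonon, T.~Meyer-Brandis, and N.~Weber.
Universality and approximation rates of graph neural networks with random features.
arXiv:2607.26699, 2026.

\bibitem[Grohe(2021)]{grohe}
M.~Grohe.
The logic of graph neural networks.
In \emph{LICS}, 2021. arXiv:2104.14624.

\bibitem[Hennessy and Milner(1985)]{hennessy}
M.~Hennessy and R.~Milner.
Algebraic laws for nondeterminism and concurrency.
\emph{Journal of the ACM}, 32(1):137--161, 1985.

\bibitem[Immerman and Lander(1990)]{immerman}
N.~Immerman and E.~Lander.
Describing graphs: a first-order approach to graph canonization.
In \emph{Complexity Theory Retrospective}, pages 59--81. Springer, 1990.

\bibitem[Morris et~al.(2019)]{morris}
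C.~Morris, M.~Ritzert, M.~Fey, W.~L.~Hamilton, J.~E.~Lenssen, G.~Rattan, and M.~Grohe.
Weisfeiler and Leman go neural: higher-order graph neural networks.
In \emph{AAAI}, 2019.

\bibitem[Morris et~al.(2023)]{wlvc}
C.~Morris, F.~Geerts, J.~T\"onshoff, and M.~Grohe.
WL meet VC.
In \emph{ICML}, 2023. arXiv:2301.11039.

\bibitem[Murphy et~al.(2019)]{murphy}
R.~Murphy, B.~Srinivasan, V.~Rao, and B.~Ribeiro.
Relational pooling for graph representations.
In \emph{ICML}, 2019.

\bibitem[Nerem et~al.(2026)]{nerem}
R.~R.~Nerem, M.~Black, A.~Vasileiou, C.~Morris, and Y.~Wang.
The expressive power of random-feature MPNNs across graph sizes.
arXiv:2610.12809, 2026.

\bibitem[Pellizzoni et~al.(2024)]{pellizzoni}
P.~Pellizzoni, T.~H.~Schulz, D.~Chen, and K.~Borgwardt.
On the expressivity and sample complexity of node-individualized graph neural networks.
In \emph{NeurIPS}, 2024.

\bibitem[Sato et~al.(2021)]{sato}
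R.~Sato, M.~Yamada, and H.~Kashima.
Random features strengthen graph neural networks.
In \emph{SDM}, 2021.

\bibitem[Soeteman et~al.(2026)]{soeteman}
A.~Soeteman, M.~Benedikt, M.~Grohe, and B.~ten~Cate.
How expressive are graph neural networks in the presence of node identifiers?
arXiv:2601.21882, 2026.

\bibitem[Xu et~al.(2019)]{xu}
K.~Xu, W.~Hu, J.~Leskovec, and S.~Jegelka.
How powerful are graph neural networks?
In \emph{ICLR}, 2019.

\end{thebibliography}

\end{document}
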